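# Additive noise models on different sets of variables can disagree arbitrarily

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive noise models allow causal directions to be read off an observational distribution, and they are fitted to whichever variables happen to have been measured. We ask how the conclusions for different sets of variables are related when the model fits each set exactly and identifiably. One relation is obvious: deleting the last variable of an identified causal order leaves an identified order. We show that there is no other. In fact, the outcomes of all residual independence tests on all subsets of the variables can be prescribed freely. Disagreement persists for strictly positive analytic densities, where a large class of cause-effect pairs can be extended so that each new variable reverses the identified direction, without end. For invertible nonlinear mechanisms we give a tail condition that prevents reversal, and show that it is sharp for log-concave causes.

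## 1 Introduction

An empirical study records only some of the variables of a system, and two studies rarely record the same ones. Causal conclusions are useful to the extent that they survive this choice. Hoyer et al. [1], building on the linear non-Gaussian method [2], proposed to accept a causal graph when regressing each variable on its parents leaves independent residuals. They applied this rule both to pairs of variables and to a larger graph. Later work described the exceptional pairs that fit in both directions [3, 4] and proved identifiability for many variables [5]. These results concern one fixed set of variables.

Changing the set is known to be able to destroy a fit, for instance when a nonlinear mediator is omitted [6, 7]. Such a failure is visible to the analyst, and it can be used to look for hidden variables [8, 9]. An exact fit, by contrast, is usually taken as causal evidence outside Gaussian and other exceptional cases [9]. If all the models involved are linear and non-Gaussian, the Darmois–Skitovich theorem indeed ensures that further variables cannot reverse a fitted pair (cf. [10]).

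Here we ask whether *successful* fits must agree with one another, and we determine all the ways in which they can disagree. The starting point is an example in Figure 1(g) of [1], a density on two squares that fits in both directions. We combine it with parity-based secret sharing [11] to realize every conceivable list of test outcomes. The result is analogous to the theorems of McGarvey [12] and Saari [13] on elections held over different subsets of candidates. We then construct endless reversals within the regularity class of [1]. Repeated changes of causal conclusions have been found before in other settings: by Kelly and Mayo-Wilson [14] as the sample grows, and by Halpern [15] for actual causation as a given model is enlarged. In our setting the distribution is known exactly and identifies the graph at every stage.

Section 2 fixes the terminology and Section 3 states the main results. Section 4 draws a consequence for search algorithms, and Section 5 gives examples.

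## 2 Model definition

As in [1], a *model* for real variables $x_i$, $i\in V=\{1,\dots,N\}$, consists of a directed acyclic graph and equations

$$x_i := f_i(\mathbf x_{\mathrm{pa}(i)})+n_i, \tag{1}$$

where the $f_i$ are measurable and the $n_i$ are jointly independent and have densities. Throughout, $N\ge2$ and the variables have a joint density.

Let $i\in S\subseteq V$. We say that $i$ *passes in* $S$ if $x_i-f(\mathbf x_{S\setminus i})$ is independent of $\mathbf x_{S\setminus i}$ for some measurable $f$. Equivalently, the conditional laws of $x_i$ given $\mathbf x_{S\setminus i}$ are almost surely translates of one law. Write $C(S)$ for the set of indices that pass in $S$. We call the map $C$ the *pattern* of the distribution. Trivially $C(\{i\})=\{i\}$.

An order $(i_1,\dots,i_k)$ of $S$ *fits* if $\mathbf x_S$ is generated by a model whose edges all point forward in this order. By the chain rule, this holds exactly when

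$$i_r\in C(\{i_1,\dots,i_r\})\qquad\text{for } r=2,\dots,k. \tag{2}$$

An order is *identified* if it is the only order of $S$ that fits. For a pair $y:=f(x)+n$, a *backward model* is one in which $y$ comes first. We write $\xi=\log p_x$ and $\nu=\log p_n$.

## 3 Identifiability

We begin with two variables. Let $a,r_1,r_2$ be fair bits and let $e_1,e_2$ have smooth densities supported in $[-1,1]$, all independent. Put

$$x_1=5(a+2r_1)+e_1,\qquad x_2=5(a+2r_2)+e_2 .$$

Each variable reveals $a$, and $a$ only shifts the other variable. So both directions fit, as in Figure 1(g) of [1]. Now add the term $5ar_2$ to $x_2$. Given $x_1$, the two modes of $x_2$ are then 10 or 15 apart according to the value of $a$. Index 2 stops passing, while index 1 is unaffected.

With more variables, one can arrange that the product term is harmful for exactly one conditioning set. Larger sets reveal both of its factors, and all other sets reveal neither. This gives our main result.

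**Theorem 1** *For every $S\subseteq V$ with $|S|\ge2$, let $C(S)$ be an arbitrary subset of $S$. Then there is a $C^\infty$ density on $\mathbb R^N$ with compact support whose pattern is $C$, and which has the following properties:*

*(i) whenever $i$ passes in $S$, it does so with a $C^\infty$ function and a $C^\infty$ noise density;*

*(ii) no two variables are conditionally independent given any set of the others.*

*For each $C$, such distributions are weakly dense in the set of all distributions on $\mathbb R^N$.*

Thus no collection of test outcomes implies any other. By (ii), every model that fits a subset has a complete graph and is faithful to it, so assuming faithfulness does not help.

The theorem settles our question about identified orders.

**Corollary 1** *Let $\mathcal F$ be a family of nonempty subsets of $V$ that contains the singletons, and let $\pi_S$ be an order of $S$ for each $S\in\mathcal F$. The following are equivalent:*

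*(a) For some distribution, every $\pi_S$ is identified and no order fits any nonempty set outside $\mathcal F$.*

*(b) Whenever $S\in\mathcal F$ and $|S|\ge2$, deleting the last element of $\pi_S$ gives $\pi_{S'}$ for some $S'\in\mathcal F$.*

It also describes the possible ambiguity on a single set. Suppose two orders have the same set of elements in their first $r$ places. Their *splice* follows one of them up to place $r$ and the other afterwards.

**Corollary 2** *A set of orders of $V$ is the set of fitting orders of some distribution if and only if it is closed under splicing.*

The densities in Theorem 1 vanish on open sets. Hoyer et al. set their own example aside for this reason, and work with smooth and strictly positive densities. We now show that this restriction does not restore agreement.

Call a real function on $\mathbb R^d$ *tame* if it extends holomorphically, with bounded gradient, to a tube $\mathbb R^d+\mathrm i(-\rho,\rho)^d$. Affine functions, $\tanh$, and the logarithm of the logistic density are tame.

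**Theorem 2** *Let $y:=f(x)+n$ have no backward model. Suppose that $\xi$, $\nu$ and $f$ are tame and that*

$$\liminf_{|x|\to\infty}\big(-\operatorname{sign}(x)\,\xi'(x)\big)\;>\;\sup|\nu'|\cdot\limsup_{|x|\to\infty}|f'(x)|. \tag{3}$$

*Then the law of $(x,y)$ can be extended by variables $z_1,z_2,\dots$ so that for every $k\ge0$:*

*(i) $(x,y,z_1,\dots,z_k)$ is generated by a model with a graph $G_k$, real-analytic functions, and strictly positive real-analytic noise densities;*

*(ii) the graph of every model that generates this distribution contains $G_k$;*

*(iii) $G_k$ contains the edge $x\to y$ if $k$ is even, and the edge $y\to x$ if $k$ is odd.*

The competing models in (ii) are subject to no regularity condition. Note also that the pair $(x,y)$ needs no fine tuning. A backward model requires it to solve a differential equation [1], whereas here it need only be regular and satisfy an inequality. The added variables, of course, are specially constructed. For $k\ge2$ the model is not faithful, since $z_1$ is independent of $y$.

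Tame log-densities have tails that are at least exponential. For invertible nonlinear mechanisms, lighter tails prevent even one reversal.

**Theorem 3** *Let $y:=f(x)+n$, where $f$ is bi-Lipschitz and not affine.*

*(a) If $\mathbb E e^{a|x|}<\infty$ for all $a>0$, then $x$ is an ancestor of $y$ in every model (1), on any number of variables, in which $(x,y)$ has this law.*

*(b) Suppose that $p_x$ is log-concave and $\nu$ is Lipschitz. If the condition in (a) fails, then the law of $(x,y)$ arises from a model with graph $y\to x\leftarrow z$.*

Part (a) assumes nothing further about $n$ or about the other variables. The proofs are in Appendices A–D.

## 4 Model estimation

The procedure of [1] enumerates graphs. By (2), it is enough to ask the at most $N2^{N-1}$ questions "does $i$ pass in $S$?". Under additional regularity conditions, $O(N^2)$ questions suffice, because one may repeatedly remove any variable that passes [5]. Identifiability alone does not permit such a shortcut.

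**Corollary 3** *Consider a deterministic procedure that learns about the distribution only by asking whether $i$ passes in $S$. Even when it is promised that exactly one order of $V$ fits, it needs at least $2^{N-1}-1$ questions in the worst case to find that order.*

## 5 Examples

**Cycles.** Choose every $C(S)$ to be a singleton. Then every subset has an identified order, and the directions found for pairs can form any tournament. For three variables, the pairs can give $x_1\to x_2$, $x_2\to x_3$ and $x_3\to x_1$, while the triple fits a unique acyclic model.

**Complete reversal.** Let $C(\{1,\dots,k\})=\{k\}$ for each $k$, and let $C(S)=\{\min S\}$ for all other $S$. The full data identify the order $1,2,\dots,N$. If $x_1$ is left out, they identify $N,N-1,\dots,2$. Every pair except $\{1,2\}$ is oriented against the full model.

**Endless reversal.** Let $x$ and $n$ be standard logistic, and let

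$$y:=x/2+\tanh x+n .$$

Condition (3) reads $1>1/2$. Logistic noise satisfies $\nu'''/\nu''=\nu'$, so by equation (7) below a backward model would require $\xi''=(\log f')''$. At $x=0$ the two sides are $-1/2$ and $-4/3$. Hence Theorem 2 applies. If the logistic input is replaced by one with density proportional to $\exp(-|x|^{1.01})$, Theorem 3 rules out any reversal.

The same check shows that Theorem 2 applies to the linear non-Gaussian pair $y:=x/2+n$ with logistic $x$ and $n$.

## 6 Conclusions

Within the model class (1), identified orders on different sets of variables are related only through their initial segments. An exact and identifiable fit therefore does not by itself determine what will be found when variables are added. Smoothness and positivity do not prevent reversals, while a light-tailed cause with a nonlinear bi-Lipschitz mechanism does. We have not determined which patterns occur among smooth and strictly positive densities. In particular, it remains open whether Corollary 1 holds in that class.

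## A Proof of Theorem 1

For each $T\subseteq V$ with $|T|\ge2$, define two random vectors in $\mathbb F_2^N$:

- In $a^T$, the bits indexed by $T$ are uniform subject to having sum zero. The other bits are zero.
- In $r^T$, the bits indexed by $T$ are independent and fair. Every other bit equals their sum.

Take all these vectors to be independent.

Fix $i\in S$ with $|S|\ge2$, and put $A=S\setminus i$. Each vector is uniform on a linear subspace. So, given its coordinates in $A$, its $i$th coordinate is either *determined* or *free* (fair and independent of them). It is determined exactly when it is a linear combination of those coordinates. For $i\in T$ this gives

$$a_i^T\text{ is determined}\iff T\subseteq S,\qquad r_i^T\text{ is determined}\iff T\subsetneq S. \tag{4}$$

Indeed, recovering $a_i^T$ requires all the other bits in $T$. Recovering $r_i^T$ requires those bits and also one bit outside $T$.

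Regard the bits as the integers 0 and 1, and define digits

$$d_i^T=\begin{cases}a_i^T+2r_i^T+a_i^Tr_i^T&\text{if } i\in T\setminus C(T),\\ a_i^T+2r_i^T&\text{otherwise.}\end{cases}$$

In both cases the digit lies in $\{0,\dots,4\}$ and determines its two bits. Enumerate the sets as $T_1,\dots,T_L$. Let $e_1,\dots,e_N$ be independent of each other and of the bits, with a $C^\infty$ density supported in $[-1,1]$. Set

$$x_i=\sum_{l=1}^L5^l\,d_i^{T_l}+e_i. \tag{5}$$

The joint density is a finite mixture of smooth bumps.

Distinct values of the sum in (5) differ by at least 5. Hence observing $x_j$ is equivalent to observing $e_j$ and all the bits with index $j$. Given $\mathbf x_A$, the free bits with index $i$ and the variable $e_i$ therefore remain independent and keep their laws.

Consider a digit $d_i^T$ that contains a product term. If $T\ne S$, then by (4) its two bits are either both determined or both free.

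Suppose $i\in C(S)$. Then $d_i^S$ has no product term. So $x_i$ is a function of determined bits plus a function of free bits and $e_i$, and $i$ passes in $S$. The second summand has a smooth density. The first is a polynomial in the bits indexed by $A$, and each such bit agrees on the support with a smooth function of its variable. This proves (i).

Suppose $i\notin C(S)$. Each digit with $T\ne S$ has constant conditional variance. For $T=S$, the bit $a_i^S$ is determined and $r_i^S$ is free. So $d_i^S$ is conditionally uniform on $\{0,2\}$ or on $\{1,4\}$, and each case has probability $1/2$. The conditional variance of $x_i$ is not constant, so $i$ does not pass in $S$.

For (ii), the fair bit $a_i^{\{i,j\}}=a_j^{\{i,j\}}$ is a function of $x_i$ and also of $x_j$, and it is independent of all the remaining variables.

Finally, any distribution on $\mathbb R^N$ is a weak limit of finitely supported ones whose atoms differ from each other in every coordinate. Let $\mathbf c$ have such a law and be independent of $\mathbf x$. For small $\varepsilon>0$, any single coordinate $c_j+\varepsilon x_j$ reveals both $\mathbf c$ and $x_j$. So $c_i$ is a known shift given any nonempty set of coordinates, and the arguments above apply to $\mathbf c+\varepsilon\mathbf x$. Letting $\varepsilon\to0$ proves density. $\square$

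## B Proofs of the corollaries

**Corollary 1.** By (2), an initial segment of a fitting order fits, so (a) implies (b). Conversely, let $C(S)$ consist of the last element of $\pi_S$ for $S\in\mathcal F$, and let it be empty otherwise. Apply Theorem 1. Then (a) follows from (2) and (b) by induction on $|S|$. $\square$

**Corollary 2.** Closure under splicing follows from (2). Conversely, let $\Pi$ be closed. For $|S|\ge2$, put $i\in C(S)$ if some order in $\Pi$ has $S$ as an initial segment ending in $i$. Apply Theorem 1. Every order in $\Pi$ then fits.

Let $\sigma$ be any fitting order. Some member of $\Pi$ agrees with $\sigma$ in the first two places. Suppose $\pi\in\Pi$ agrees with $\sigma$ in the first $r<N$ places. By (2), some $\pi'\in\Pi$ has the same set in its first $r$ places and has $\sigma_{r+1}$ next. The splice of $\pi$ and $\pi'$ agrees with $\sigma$ in the first $r+1$ places. By induction, $\sigma\in\Pi$. $\square$

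**Corollary 3.** Let $k=\lfloor N/2\rfloor+1$, and choose $i^*\in S^*$ with $|S^*|=k$. Define a pattern as follows:

- For $|S|<k$, let $C(S)=\{\max S\}$.
- For $|S|=k$, let $C(S^*)=\{i^*\}$ and let all other $C(S)$ be empty.
- For $|S|>k$, let $C(S)$ consist of the elements of $S$ that are smaller than every element of $V\setminus S$.

Theorem 1 realizes this pattern. Exactly one order fits: $S^*\setminus i^*$ in increasing order, then $i^*$, then the rest in increasing order. There are $k\binom Nk=N\binom{N-1}{\lfloor N/2\rfloor}\ge2^{N-1}$ choices of $(S^*,i^*)$, and they give different orders. Only questions with $|S|=k$ distinguish between them, and each negative answer excludes just one choice. $\square$

## C Proof of Theorem 2

We use three properties of tame functions.

**(T1)** *Sums and compositions of tame functions are tame.* The gradient bound ensures that a thin tube is mapped into a thin strip. By Cauchy's estimates, higher derivatives are also bounded on a smaller tube.

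**(T2)** *If $q(t,v)$ is a probability density with tame logarithm, then the logarithms of $\int_{-\infty}^tq(u,v)\,du$, $\int_t^\infty q(u,v)\,du$ and $\int_{\mathbb R}q(u,v)\,du$ are tame.* The integrals are finite for every $v$, since $\log q$ is Lipschitz. On a thin tube we have $|q(\zeta)/q(\operatorname{Re}\zeta)-1|\le1/2$ and $|\nabla q(\zeta)|\le \text{const}\cdot q(\operatorname{Re}\zeta)$. Integration along horizontal lines or half-lines gives holomorphic functions satisfying the same two bounds.

**(T3)** *If $H(t,v)$ is tame and $\partial_tH\ge c>0$ at real points, then its inverse with respect to $t$ is tame.* The map $(t,v)\mapsto(H,v)$ has bounded second derivatives on a tube and bounded inverse Jacobian at real points. It therefore has holomorphic inverses, with uniformly bounded gradient, on complex balls of a fixed radius about all real points. These agree at real points, and hence on overlaps.

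Say that a density $r(t,v)$ is *localized in $t$* if, for some $K$ and all $(t,v)$,

$$\min\Big\{\int_{-\infty}^tr(u,v)\,du,\ \int_t^\infty r(u,v)\,du\Big\}\le K\,r(t,v). \tag{6}$$

When $\log r$ is Lipschitz, the following *slope condition* is sufficient: there are $\kappa,R>0$ and points $t_v$ such that $\operatorname{sign}(t-t_v)\,\partial_t\log r\le-\kappa$ whenever $|t-t_v|\ge R$. Indeed, for $t\ge t_v$ and $u\ge0$ it gives $r(t+u,v)\le\text{const}\cdot e^{-\kappa u}r(t,v)$. The case $t\le t_v$ is symmetric.

Let $\ell$ be the standard logistic density, and let

$$k_\delta(t)=\frac{2t}{\delta^2\sinh(\pi t/\delta)} .$$

This is the density with characteristic function $\cosh^{-2}(\delta s/2)$. Its logarithm is tame, even and concave, with slope of magnitude at least $\pi/(2\delta)$ for $|t|\ge\delta$.

The first lemma applies the conditional quantile transform [16] after a deconvolution. Its conclusion restores its hypothesis, so it can be iterated.

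**Lemma 1** *Let $r(t,v)$ be a density with tame logarithm that is localized in $t$, and let $r_0(v)$ be its marginal. For small $\delta$ there is a tame $g(z,v)$ with $\partial_zg>0$ such that*

$$r^+(z,t,v)=r_0(v)\,\ell(z)\,k_\delta\big(t-g(z,v)\big)$$

*has $(t,v)$-marginal $r$. Moreover, $r^+$ has tame logarithm and is localized in $z$.*

*Proof.* Put

$$q(t,v)=\tfrac14\big[r(t+\mathrm i\delta,v)+2r(t,v)+r(t-\mathrm i\delta,v)\big].$$

This is real at real points. For small $\delta$ we have $|q/r-1|\le1/2$ on a tube. So $q$ is positive at real points, and $\log q$ is tame by Cauchy's estimates. Shifting the contour shows that the Fourier transform of $q(\cdot,v)$ is $\cosh^2(\delta s/2)$ times that of $r(\cdot,v)$. Hence $q(\cdot,v)*k_\delta=r(\cdot,v)$ and $\int q\,dt=r_0$.

By (T2), the function

$$H(t,v)=\log\int_{-\infty}^tq(u,v)\,du-\log\int_t^\infty q(u,v)\,du$$

is tame. Let $\Lambda$ be a Lipschitz constant of $\log r$. Both integrals in (6) are at least $r(t,v)/\Lambda$. Together with (6), this gives

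$$1/(3K)\le\partial_tH\le6\Lambda,$$

with bounds that do not depend on $\delta$.

Let $g(\cdot,v)$ be the inverse of $H(\cdot,v)$, which is tame by (T3). If $z$ is logistic, then $g(z,v)$ has distribution function $1/(1+e^{-H})$ and so has density $q(\cdot,v)/r_0(v)$. This proves the claim about the marginal. Tameness of $\log r^+$ follows from (T1) and (T2).

Finally, let $z^*=H(t,v)$ and take $\delta\le1/(12\Lambda)$. Since $\partial_zg\ge1/(6\Lambda)$, the inequality $|z-z^*|\ge1$ implies $|t-g(z,v)|\ge\delta$. As $|(\log\ell)'|\le1$, we then have

$$\operatorname{sign}(z-z^*)\,\partial_z\log r^+\le1-\frac{\pi}{2\delta}\cdot\frac1{6\Lambda}\le-1 .$$

This is the slope condition. $\square$

Theorem 1 of [1] states the following. If a smooth positive density $e^{\xi(u)+\nu(t-h(u))}$ has a smooth backward model, then wherever $\nu''h'\neq0$,

$$\xi'''=\xi''\Big(\frac{h''}{h'}-\frac{\nu'''h'}{\nu''}\Big)+\nu'\Big(h'''-\frac{h''^2}{h'}\Big)+h'h''\Big(\frac{\nu'\nu'''}{\nu''}-2\nu''\Big).$$

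When $\nu$ is even, the part of this equation that is odd in $s=t-h(u)$ reads

$$\xi''h'\,\frac{\nu'''(s)}{\nu''(s)}=\Big(h'''-\frac{h''^2}{h'}\Big)\nu'(s). \tag{7}$$

If $\xi,\nu,h$ are analytic and $e^\nu$ is bounded, any backward model is automatically analytic. To see this, note that the conditional density of $u$ given $t$ is positive and jointly continuous, and its median $\gamma(t)$ is continuous. A backward model therefore gives $p(u\mid t)=e^{\mu(u-\gamma(t))}$ everywhere, with $\mu$ analytic. Hence $\partial_u\log p(u,t)=\mu'(u-\gamma(t))$. For each $t$ there is a $u$ with $\mu''(u-\gamma(t))\ne0$, so $\gamma$ is analytic by the inverse function theorem. The marginal $p(u,t)/p(u\mid t)$ is then analytic too.

**Lemma 2** *A density $e^{\xi(u)}k_\delta(t-h(u))$ with $\xi,h$ analytic and $h$ nonconstant has no backward model.*

*Proof.* For $\nu=\log k_\delta$ we have $\nu''<0$ everywhere. As $s\to\infty$, we have $\nu'(s)\to-\pi/\delta$ and $\nu'''(s)/\nu''(s)\sim-2/s$. So (7) forces both of its coefficients to vanish wherever $h'\ne0$. By analyticity $\xi''\equiv0$, and then $e^\xi$ is not integrable. $\square$

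**The construction.** Write $u_0=y$, $u_1=x$ and $u_{j+1}=z_j$. Let $p_j$ denote the density of $(u_0,\dots,u_j)$. The given density $p_1$ has tame logarithm, and by (3) it satisfies the slope condition in $u_1$ about the point 0. Applying Lemma 1 repeatedly, with $t=u_j$ and $z=u_{j+1}$, gives

$$p_{j+1}=p_{j-1}(u_0,\dots,u_{j-1})\;\ell(u_{j+1})\;k_{\delta_j}\big(u_j-g_j(u_{j+1},u_0,\dots,u_{j-1})\big),\qquad j\ge1. \tag{8}$$

Each $p_{j+1}$ has marginal $p_j$, so Kolmogorov's theorem gives an infinite sequence of variables.

Let $M_0$ be the model with the single variable $y$, and let $M_1$ be the given model. Equation (8) defines $M_{j+1}$ from $M_{j-1}$ by adding $u_{j+1}$ as a source and $u_j$ as a child of all the other variables. Thus $M_1,M_3,\dots$ contain $x\to y$, and $M_2,M_4,\dots$ contain $y\to x$. Taking $G_k$ to be the graph of $M_{k+1}$ proves (i) and (iii).

**Each $g_j$ depends on all its arguments.** We show by induction that $\partial_i\partial_j\log p_j\not\equiv0$ for all $i<j$. For $j=1$ this holds because $x$ and $y$ are dependent.

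Suppose it holds for $j$. Then $p_j/p_{j-1}$ depends on each $u_i$ with $i<j$, and hence so does $g_j$. Also $\partial_{j+1}g_j>0$. Put $\beta=(\log k_{\delta_j})''(0)\neq0$. At points where $u_j=g_j$, equation (8) gives

$$\partial_i\partial_{j+1}\log p_{j+1}=\beta\,\partial_ig_j\,\partial_{j+1}g_j\quad(i<j),\qquad \partial_j\partial_{j+1}\log p_{j+1}=-\beta\,\partial_{j+1}g_j .$$

Neither vanishes identically, which completes the induction.

**Uniqueness.** We show that the graph of any model for $p_j$ contains that of $M_j$. This is trivial for $j=0$ and holds by assumption for $j=1$. Let a model with graph $G$ generate $p_{j+1}$, and let $u_i$ be a sink of $G$.

Suppose $i\ne j$, and fix all the variables except $u_i$ and $u_j$. By (8), the conditional density of this pair has the form in Lemma 2, with $u=u_i$ and $t=u_j$. The function $h$ is nonconstant for a nonempty open set of fixed values. But $u_i$ is a sink, so the pair has a backward model for almost all fixed values. This contradicts Lemma 2.

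Hence $u_j$ is the sink. Its structural function equals $g_j$ almost everywhere, up to a constant, so all the other variables are its parents.

Deleting $u_j$ leaves a model in which $u_{j+1}$ is independent of $(u_0,\dots,u_{j-1})$. In a topological order, the conditional law of each of these variables given its predecessors does not depend on $u_{j+1}$. We may therefore replace $u_{j+1}$ by a suitable constant in their structural functions. The result is a model for $p_{j-1}$ whose graph is a subgraph of $G$. By induction it contains the graph of $M_{j-1}$, which proves (ii). $\square$

## D Proof of Theorem 3

**(a)** Suppose that $x$ is not an ancestor of $y$ in some model. Write the equation for $x$ in that model as $x=w+m$, where $m$ is its noise. Then $m$ is independent of $(w,y)$. By independence, $w$ and $m$ have all exponential moments, so $M(s)=\mathbb Ee^{sm}$ is entire. Following the strategy of the classical proof of Cramér's theorem [17], we show that $M$ has no zeros and has order at most two. Let $\hat n$ be the characteristic function of $n=y-f(x)$.

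*No zeros.* For complex $s$ and real $t$,

$$M(s)\,\mathbb Ee^{sw+\mathrm ity}=\hat n(t)\,\mathbb Ee^{sx+\mathrm itf(x)} .$$

If $M(s)=0$, the last expectation vanishes for $t$ near 0. It is entire in $t$ because $f$ is Lipschitz, so it vanishes identically. The image under $f$ of the complex measure $e^{sx}p_x(x)\,dx$ is then zero. This is impossible, since $f$ is a homeomorphism.

*Growth.* For real $a$, let $P_a$ be the probability measure obtained by weighting with $e^{ax}$. Under $P_a$, the noise $n$ keeps its law and $m$ remains independent of $(w,y)$. Let $m'$ be an independent copy of $m$ under $P_a$. Then $n'=y-f(w+m')$ also has the law of $n$, and

$$c\,|m-m'|\le|f(w+m)-f(w+m')|\le|n|+|n'|,$$

where $c>0$ is the lower Lipschitz constant of $f$. So there is an $L>0$ such that, for all $a$ and $t$,

$$P_a(m\le t)\,P_a(m>t+L)\le1/16. \tag{9}$$

We bound $M(a)$ for $a>0$; the case $a<0$ is symmetric. If $m$ is bounded above, then $M(a)\le e^{O(a)}$. Otherwise, for each large $t$, the function $a\mapsto P_a(m\le t)$ decreases continuously from 1 to 0. Let $a(t)$ be the point where it equals $1/2$, and note that $a(t+L)\ge a(t)$.

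Put $I=(t,t+L]$ and $J=(t+L,t+2L]$. By (9), the ratio $P_a(m\in J)/P_a(m\in I)$ is at most $(1/8)/(3/8)$ at $a=a(t)$, and at least $(3/8)/(1/2)$ at $a=a(t+L)$. Increasing $a$ by $\Delta$ multiplies this ratio by at most $e^{2L\Delta}$. Hence

$$a(t+L)-a(t)\ge\frac{\log(9/4)}{2L}.$$

So for every $a>0$ there is a $t=O(1+a)$ with $P_a(m\le t)\ge1/2$. This gives $M(a)\le2e^{at}\le e^{O(1+a^2)}$. Since $|M(s)|\le M(\operatorname{Re}s)$, Hadamard's factorization theorem shows that $M$ is the exponential of a quadratic. Thus $m$ is Gaussian.

*The function $f$ is affine.* Let $\varphi$ be the density of $m$. The functions $F_t(\zeta)=\mathbb E[e^{\mathrm ity}\varphi(\zeta-w)]$ are entire of order at most two. On the real line,

$$F_t=\hat n(t)\,e^{\mathrm itf}F_0,\qquad F_0>0 .$$

Choose $\tau>0$ such that $\hat n$ has no zeros on $[0,\tau]$. For $t$ in this interval, $E_t=F_t/(\hat n(t)F_0)$ is a meromorphic extension of $e^{\mathrm itf}$. Since $E_\tau=(E_{\tau/k})^k$ for every positive integer $k$, the function $E_\tau$ has neither zeros nor poles. It has finite order, being a quotient of entire functions of finite order. So it is the exponential of a polynomial. Hence $f$ is a polynomial, and being Lipschitz it is affine. This is a contradiction.

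**(b)** Replacing $x$ by $-x$ if necessary, we have $\mathbb Ee^{ax}=\infty$ for some $a>0$. The function $e^{ax}p_x(x)$ is log-concave and not integrable at $+\infty$, so it is nondecreasing. Put $\lambda=a+\operatorname{Lip}(\nu)\operatorname{Lip}(f)$. Then $e^{\lambda x}p(x\mid y)$ is nondecreasing in $x$ for every $y$, and it tends to zero as $x\to-\infty$.

Take its right-continuous version and define the positive measure

$$Q_y(dw)=\lambda^{-1}e^{-\lambda w}\,d\big(e^{\lambda w}p(w\mid y)\big).$$

It satisfies $\int_{w\le x}\lambda e^{-\lambda(x-w)}Q_y(dw)=p(x\mid y)$. Integrating over $x$ shows that $Q_y$ has mass one. Let $g(y,\cdot)$ be its quantile function. Take $y$ with its given law, $z$ uniform on $(0,1)$, and $m$ exponential with rate $\lambda$, all independent. Then $x:=g(y,z)+m$ reproduces the law of $(x,y)$. $\square$
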